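# Exponential Lower Bounds on the Complexity of Solving Games with a Bounded Condition Number over Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the cost of finding a Nash equilibrium to accuracy $\epsilon$ grows with the number $N$ of players. The games have a unique equilibrium, and the Jacobian of their pseudo-gradient has singular values in $[\gamma,\kappa\gamma]$ everywhere. Actions are transmitted with Gaussian noise of variance $\tau^2$, and partial derivatives are returned with Gaussian noise of variance $\sigma^2>0$. Algorithms may randomize and pool all observations. Suppose that $\kappa$ exceeds an absolute constant and $\epsilon$ is below one. If the relative uplink noise $\rho=\tau\sqrt N/\epsilon$ is any fixed number in $(0,1/(8\kappa)]$, we show that the complexity is $e^{\Theta(N)}\sigma^2/(\gamma\epsilon)^2$. The exponent remains $\Omega(N/\log^2N)$ for inverse-polynomial $\rho$, and it is $\Omega(N^{1/3})$ with noiseless uplinks. Strongly monotone games with the same parameters can be solved in polynomially many iterations.

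## I. Introduction

### A. Motivation

In many networked systems, the players of a game learn about their utilities only through noisy links. Nekouei, Nair, Alpcan and Evans [1] asked how many iterations they need to locate a Nash equilibrium (NE). For a class of games defined by a lower bound $\gamma$ on the Jacobian of the pseudo-gradient, they proved a lower bound of order $\sigma^2/(\gamma\epsilon)^2$. They also argued that such games are harder than convex optimization problems.

Their hard instances, however, have a strongly concave quadratic potential. The same bound therefore holds for optimization when error is measured by distance. It also does not grow with the number of players. Two questions remain: what is the true complexity, and does strategic interaction increase it?

We address both under a strong hypothesis, namely that *all* singular values of the Jacobian lie in $[\gamma,\kappa\gamma]$ *everywhere*. The pseudo-gradient then has exactly one zero, and its norm at any point gives the distance to that zero within a factor $\kappa$. Even so, exhaustive search can be optimal up to the constant in the exponent.

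### B. Related Work

Efficient methods under a singular value bound use additional structure. The extragradient analysis in [2] uses monotonicity. The Gauss–Newton and Hamiltonian methods in [3], [4] use a Lipschitz Jacobian. The dimension-free bound in [5] needs neither, but concerns gradient fields, whose Jacobians are symmetric. The lower bounds for nonlinear systems in [6] do not exceed the order of the dimension.

Exponential query lower bounds are known for Brouwer fixed points [7]–[9] and for nonconvex min-max problems [10]. Those results impose no lower bound on singular values.

Several ingredients of our proof have earlier sources. Lemma 3 is a variant of the path construction of [7], [9], and revealing an instance in stages goes back to [11]. Logarithmic twists appear in [12]. The use of shears to extend an embedding follows [13]. Borrowing memory and restoring it is the idea of catalytic computation [14], and writing into a periodic host is familiar from watermarking [15]. We pass from maps to games by imitation [16].

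### C. Contributions

For condition numbers above an absolute constant, we prove a lower bound that is exponential in $N$ when the uplink noise is a fixed, arbitrarily small fraction of the target accuracy. A search algorithm with pooled observations matches it up to the constant in the exponent. We also prove a stretched exponential bound that requires only downlink noise. Together with the standard bound for gradient play, these results separate games from concave maximization at equal condition number and over identical channels.

Section II describes the model, Section III states the results, and Section IV proves them. Section V concludes.

## II. System Model

### A. Game-theoretic Set-up

Player $i\in\{1,\dots,N\}$ chooses a scalar $x^i$, and the action space is $\mathcal S=[-1,1]^N$. The utilities $u_i$ are defined on $\mathbb R^N$. Their pseudo-gradient is $\tilde\nabla U=(\partial u_i/\partial x^i)_i$.

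**Definition 1.** The class $\mathcal G_{\gamma,\kappa}$ consists of the games such that:

1. each $u_i$ is concave in $x^i$;
2. $\tilde\nabla U$ is $C^1$, and all singular values of its Jacobian lie in $[\gamma,\kappa\gamma]$ throughout $\mathbb R^N$;
3. the zero $x^\star$ of $\tilde\nabla U$ lies in $\mathcal S$ and is the only NE.

This is a subclass of the class $\mathcal G_\gamma$ of [1], so our lower bounds apply to that class too.

### B. Communication Model

We use the partial-derivative model of [1]. A fixed system node $l(i)$ serves player $i$. At time $t$, node $l$ receives $x_t+W_{t,l}$, and player $i$ receives
$$\hat y^i_t=\frac{\partial u_i}{\partial x^i}\big(x_t+W_{t,l(i)}\big)+V^i_t .$$
The uplink noises $W_{t,l}\sim\mathcal N(0,\tau^2I)$ and downlink noises $V^i_t\sim\mathcal N(0,\sigma^2)$ are mutually independent. Constraint nodes are omitted because $\mathcal S$ is known.

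### C. Nash Seeking Algorithms

An algorithm selects $x_t$ as a randomized function of all earlier observations of all players. This includes the distributed algorithms of [1]. Our lower bounds allow $x_t$ to lie anywhere in $\mathbb R^N$.

### D. The Complexity Criterion

The complexity $T^\star_{\epsilon,\delta}$ is the least positive integer $T$ for which some algorithm achieves $\Pr(|x_{T+1}-x^\star|\ge\epsilon)\le\delta$ on every game in $\mathcal G_{\gamma,\kappa}$. We measure the uplink noise by
$$\rho=\tau\sqrt N/\epsilon .$$

### E. Notations

The symbol $|\cdot|$ denotes the norm of a Euclidean space, and $B(z,r)$ is a closed ball. The letters $c,C$ denote positive absolute constants that may change between occurrences. A $C^1$ self-map of a Euclidean space is *$C$-regular* if all singular values of its derivative lie in $[1/C,C]$ everywhere. We fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le2$.

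## III. Results and Discussions

There are absolute constants $\kappa_0,N_0,\epsilon_0,c>0$ for which the following results hold.

### A. Noisy Uplink Channels

**Theorem 1.** Let $\kappa\ge\kappa_0$, $N\ge N_0$, $\epsilon\le\epsilon_0$ and $\delta\le1/2$. Suppose that $\tau>0$ and $L:=\ln(2+1/\rho)\le N^{1/3}$. Then, for every $\sigma\ge0$,
$$T^\star_{\epsilon,\delta}\ge e^{cN/L^2}\max\Big\{1,\frac{\sigma^2}{\gamma^2\epsilon^2}\Big\}.$$

*Proof:* See Subsection IV-A.

The bound holds even with exact downlinks, and even if each uplink noise vector is disclosed after it is used. It suffices that the players cannot position their queries exactly.

### B. Arbitrary Uplink Noise Levels

**Theorem 2.** Let $\kappa\ge\kappa_0$, $N\ge N_0$, $\epsilon\le\epsilon_0$ and $\delta\le1/2$. Then, for every $\tau\ge0$,
$$T^\star_{\epsilon,\delta}\ge e^{cN^{1/3}}\frac{\sigma^2}{\gamma^2\epsilon^2}.$$

*Proof:* See Subsection IV-B.

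Thus, with perfect uplinks, downlink noise as small as $\gamma\epsilon\,e^{-cN^{1/3}/4}$ already rules out a polynomial number of iterations.

**Remark 1.** Both proofs use the downlink density $p$ only through the bound $\int p(y-a)^2/p(y)\,dy\le e^{a^2/\sigma^2}$ for all $a$. By Jensen's inequality, this also bounds the Kullback–Leibler (KL) distance between shifts by $a^2/\sigma^2$. The theorems therefore extend to non-Gaussian downlinks with this property.

### C. Upper Bounds and Comparison With Optimization

**Theorem 3.** Let $\kappa\geq1$, $\rho\le1/(8\kappa)$ and $\epsilon,\delta\in(0,1)$. Put $\Sigma=1+N\sigma^2/(\gamma\epsilon)^2$.

(a) $T^\star_{\epsilon,\delta}\le(17\kappa)^{2N}\big(256\Sigma/\delta+\log_2(4\sqrt N/\epsilon)\big)$.

(b) On the subclass where $-\tilde\nabla U$ is $\gamma$-strongly monotone, distributed gradient play succeeds within $\lceil(\kappa^2+4\Sigma/\delta)\ln(4N/(\delta\epsilon^2))\rceil$ iterations.

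*Proof:* See Subsection IV-C.

Both parts use standard arguments. Theorem 1 and part (a) give the following.

**Corollary 1.** Fix $\kappa\ge\kappa_0$, $\gamma,\sigma>0$, $\delta\in(0,1/2]$ and $\rho\in(0,1/(8\kappa)]$. As $N\to\infty$, uniformly in $\epsilon\le\epsilon_0$,
$$T^\star_{\epsilon,\delta}=e^{\Theta(N)}\frac{\sigma^2}{\gamma^2\epsilon^2}.$$
If instead $\rho=N^{-a}$ for a fixed $a>0$, the exponent lies between $\Omega(N/\ln^2N)$ and $O(N)$.

Part (b) covers every game in $\mathcal G_{\gamma,\kappa}$ whose players share one concave utility. Hence, under the conditions of Corollary 1, general games are exponentially harder than concave maximization.

## IV. Derivations of Results

We use three classical theorems.

- **Hadamard** [17]. A $C$-regular map is a diffeomorphism, and both it and its inverse are $C$-Lipschitz.
- **Kirszbraun** [18]. A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.
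- **Kashin** [19]. There is $c_0\in(0,1]$ such that, for every $d$, some linear map $Z:\mathbb R^d\to\mathbb R^{2d}$ satisfies $\frac1{2d}\sum_i(Za)_i^2=|a|^2$ and $\frac1{2d}\sum_i|(Za)_i|\ge c_0|a|$ for all $a$.

### A. Proof of Theorem 1

We build a regular map that stays away from zero at every point an algorithm can find. There are six steps.

1. We show how to store a vector in a *balanced* block of coordinates, called a host.
2. We use hosts at decreasing scales to empty a register, with distortion independent of the number of scales.
3. We construct a Lipschitz map whose approximate fixed points are hard to find.
4. We use this map to compute shifts that balance hosts chosen by the algorithm.
5. We record those shifts in a register borrowed from hidden hosts, and then restore the hidden hosts.
6. We bound the information obtained by the algorithm.

#### 1) Hosts

Let $p=2d$. A *host* is an element of $\mathcal H=\mathbb R^{p\times q}$, with norm $|v|^2=\frac1{pq}\sum_{i,l}v_{il}^2$. Define
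$$\hat v_i(\nu)=\frac1q\sum_le^{\mathrm i\nu v_{il}},\qquad \Delta(v)^2=\frac1p\sum_i\big(|\hat v_i(1)|^2+|\hat v_i(2)|^2\big).$$
The function $\Delta$ is 3-Lipschitz, and $\Delta(0)=\sqrt2$.

Suppose that $q\ge8/\theta^2$ and that $v$ has independent entries with $|\mathsf Ee^{\mathrm i\nu v_{il}}|^2\le\theta^2/8$ for $\nu=1,2$. Then $\mathsf E\Delta(v)^2\le\theta^2/2$, and Hoeffding's inequality over the rows gives
$$\Pr(\Delta(v)>\theta)\le e^{-p\theta^4/8}.\tag{1}$$

**Lemma 1.** There are absolute constants $C_1\ge1$ and $\theta_1\in(0,1/4]$, a smooth map $\varphi:\mathbb R^d\times\mathcal H\to\mathcal H$, and a smooth map $v\mapsto(y(v),\bar v)$ on $O=\{\Delta<\theta_1\}$. Both maps have derivatives of norm at most $C_1$, and for $v\in O$:

(a) $v=\varphi(y(v),\bar v)$, $\ |y(v)|\le C_1\Delta(v)$, and $|\varphi(a,\bar v)-v|\le|a-y(v)|$;

(b) if $|a|\le\theta_1$ and $v'=\varphi(a,\bar v)\in O$, then $y(v')=a$ and $\overline{v'}=\bar v$.

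*Proof:* Let $\varphi(a,v)_{il}$ be the solution of $\dot\vartheta=\cos\vartheta$, started at $v_{il}$, at time $\tanh((Za)_i)$. This map is 1-Lipschitz in $a$ and $e$-Lipschitz in $v$, and $\varphi(-a,\cdot)$ inverts $\varphi(a,\cdot)$.

Put $h(v)=Z^*(\operatorname{Im}\hat v_i(1))_i$, where the adjoint uses the normalized inner product on $\mathbb R^p$. Then $h$ is 1-Lipschitz and $|h|\le\Delta$. With $w=\varphi(a,v)$, the derivative of $a\mapsto h(\varphi(a,v))$ is $Z^*\operatorname{diag}(b_i)Z$, where
$$b_i=\tfrac12\tanh'((Za)_i)\,\big(1+\operatorname{Re}\hat w_i(2)\big)\ge0 .$$

Let $\theta'=c_0/17$ and suppose $|a|,\Delta(v)\le\theta'$. Then $\Delta(w)\le4\theta'$. Outside a fraction $65\theta'^2\le c_0^2/4$ of the rows, we have $|(Za)_i|\le1$ and $|\hat w_i(2)|\le1/2$, and hence $b_i\ge1/10$.

For a unit vector $a'$, the exceptional rows contribute at most $c_0/2$ to $\frac1p\sum_i|(Za')_i|$. The other rows therefore contribute at least $c_0^2/4$ to $\frac1p\sum_i(Za')_i^2$. So the derivative is at least $c_1I$, where $c_1=c_0^2/40$.

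Set $\theta_1=c_1\theta'$. For $v\in O$, the field $a\mapsto-h(\varphi(-a,v))$ is $c_1$-strongly monotone on $B(0,\theta')$ and points outward on the boundary. It has a unique zero $y(v)$ there, with $|y(v)|\le\Delta(v)/c_1$. By the implicit function theorem, $y$ is smooth with derivative at most $e/c_1$. Put $\bar v=\varphi(-y(v),v)$. Part (a) follows, and part (b) follows from uniqueness of the zero. ∎

We call $(y(v),\bar v)$ the *coordinates* of $v$. A host *at scale* $\ell$ uses the rescaled maps $\ell\Delta(v/\ell)$, $\ell y(v/\ell)$, and so on. Lemma 1 then holds with $\theta_1\ell$ in place of $\theta_1$.

#### 2) Emptying a Register

Fix an absolute constant $\Lambda>27C_1/\theta_1$ with $\ln\Lambda\ge24\pi C_1^4$. Put $r_j=\Lambda^{-j}$. For $1\le j\le m$, host $j$ has scale $\ell_j=r_{j-3}$, and its rescaled maps are $\Delta_j,y_j,\varphi_j$. It is *balanced* if $\Delta_j(v_j)\le r_j$.

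**Lemma 2.** There is a jointly $C^1$ family $\Psi^s$, $s\in[0,1]$, of $2C_1^2$-regular maps of $\mathbb R^d\times\mathcal H^m$ with $\Psi^0=\mathrm{id}$ and $|\partial_s\Psi^s|\le C$. If $|a|\le1$, all $v_j$ are balanced, and $(b,v')=\Psi^1(a,v)$, then:

(a) $b=-y_m(v_m)$, $\ |b|\le C_1r_m$, and $\Delta(v_1'/\ell_1)<1/4$;

(b) for every $|b'|\le C_1r_m$,
$$(\Psi^1)^{-1}(b',v')=\big(a,v_1,\dots,v_{m-1},\varphi_m(-b',\bar v_m)\big).$$

*Proof:* At an arbitrary input $(a,v)$, put $e_0=(|a|-1)_+$, $e_j=(\Delta_j(v_j)-r_j)_+$, and
$$E_j=\Big((1-s)^2\Lambda^2+\sum_{i=0}^je_i^2\Big)^{1/2},\qquad \phi_j=\frac\pi2\,\chi\Big(\log_\Lambda\frac{E_j}{r_{j-1}}\Big).$$
Thus $\phi_j=\pi/2$ if $E_j\le r_{j-1}$, and $\phi_j=0$ if $E_j\ge r_{j-2}$.

The indices with $E_j<2r_{j-2}$ form an initial segment $1,\dots,J$. For these, $\Delta_j(v_j)\le3r_{j-2}$, so $y_j=y_j(v_j)$ is defined and $|y_j|\le C_1(r_j+e_j)$. The same bound holds for $y_0=a$.

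For $j=1,\dots,J$ in turn, rotate the current register $b$, initially $a$, against $y_j$:
$$(b,y_j)\mapsto(b\cos\phi_j-y_j\sin\phi_j,\ b\sin\phi_j+y_j\cos\phi_j).$$
Let $y_j'$ be the new second component. The map $\Psi^s$ returns the final register, the hosts $v_j'=\varphi_j(y_j',\bar v_j)$ for $j\le J$, and the other hosts unchanged. Angles with $j>J$ vanish near the given input, so the family is $C^1$. At $s=0$ all angles vanish.

If $\phi_j>0$, all earlier angles equal $\pi/2$. Rotation $j$ then acts on $(\pm y_{j-1},y_j)$, whose norm is at most
$$2C_1(r_{j-1}+E_j)\le4C_1r_{j-2}.\tag{2}$$
Hence $\Delta_j(v'_j)\le27C_1r_{j-2}<\theta_1\ell_j$, and Lemma 1(b) shows that $v_j'$ has coordinates $(y_j',\bar v_j)$.

With the angles frozen, the map is therefore an orthogonal transformation between two blockwise changes of coordinates. It has a local inverse of the same form. Its singular values lie in $[C_1^{-2},C_1^2]$.

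An angle has nonzero derivative only when $r_{j-1}<E_j<r_{j-2}$, which holds for at most one $j$. For that index, $|\nabla\phi_j|\le3\pi/(E_j\ln\Lambda)$, and the left side of (2) is at most $4C_1E_j$. Varying the angles thus changes the derivative by at most $12\pi C_1^2/\ln\Lambda\le1/(2C_1^2)$. This proves regularity. The same calculation bounds $\partial_s\Psi^s$.

Under the hypotheses of (a), all angles equal $\pi/2$, which gives (a). Replacing $v_m$ by $\varphi_m(-b',\bar v_m)$ raises $E_m$ to at most $6C_1r_m\le r_{m-1}$. The angles do not change, and the new image is $(b',v')$. This gives (b). ∎

#### 3) A Map With Hidden Fixed Points

Let $k$ be large and $M=\lfloor e^{k/100}\rfloor$. Draw independent uniform unit vectors $g_1,\dots,g_{M+2}\in\mathbb R^k$. Let $\mathcal E$ be the event that all their pairwise inner products are at most $1/4$ in absolute value. The spherical cap bound $\Pr(\langle g,z\rangle\ge t)\le e^{-kt^2/2}$, for unit $z$, gives
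$$\Pr(\mathcal E^c)\le(M+2)^2e^{-k/32}.$$

**Lemma 3.** There are an absolute constant $\omega_0>0$, smooth maps $f_i:\mathbb R^k\to B(0,1)$, and decreasing sets $\mathcal R_i\subset\mathbb R^k$, for $3\le i\le M$, such that:

(a) $f_i$ depends only on $g_1,\dots,g_{i+2}$, and $\mathcal R_i$ only on $g_{i-2},\dots,g_M$;

(b) $\Pr(z\in\mathcal R_i)\le8Me^{-k/8}$ for every $z$;

(c) on $\mathcal E$, the map $f_M$ is $C$-Lipschitz, and each $z\notin\mathcal R_i$ satisfies $f_i(z)=f_M(z)$ and $|f_M(z)-z|\ge\omega_0$.

*Proof:* Let $\Gamma$ be the piecewise linear path with $\Gamma(l)=g_l$ and $\Gamma(s)=0$ for $s\le0$. Put $\omega=10^{-3}$, and let $\mathcal R_i$ be the $5\omega$-neighborhood of $\Gamma[i-2,M]$.

If $z$ is within $5\omega$ of a segment, one endpoint is within $10\omega$ of the span of $z$ and the other endpoint. For each endpoint this has probability at most $4e^{-k/8}$, by the cap bound with $t=1/2$. This proves (b).

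Let $t=\operatorname{dist}(z,\Gamma[0,i])$. If $t\ge3\omega$, set $\tilde f_i(z)=0$. Otherwise let $s(z)$ be the mean of $s\in[0,i]$ under the weight $(4\omega-|z-\Gamma(s)|)_+$, and set
$$\tilde f_i(z)=\chi(t/\omega-2)\;\Gamma\big(s(z)-2+4\chi(t/\omega-1)\big).$$

Assume $\mathcal E$. Any combination of at most four vertices has norm at least half that of its coefficient vector. Consequently,
$$|\Gamma(s')-\Gamma(s)|\ge\tfrac15\min\{s'-s,1\}\qquad(0\le s<s'\le M+2).\tag{3}$$
To check this, put $l=\lfloor s\rfloor$. If $s'\le l+2$, then $s'-s=a_1+2a_2$, where $a_1,a_2$ are the coefficients of $g_{l+1},g_{l+2}$ in the difference. Otherwise the two points use disjoint vertices.

By (3), the weight is supported in an interval of length $40\omega$. Its integral is at least $\omega^2/8$, and it is 1-Lipschitz in $z$. Thus $s(z)$ is locally $C$-Lipschitz, $\tilde f_M$ is $C$-Lipschitz, and $|z-\Gamma(s(z))|\le84\omega<1/10$.

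Now let $z$ be at distance at least $4\omega$ from $\Gamma[i-2,M]$. Then $\tilde f_i(z)=\tilde f_M(z)$, and $s(z)\le i-2$ whenever it is defined. The displacement $|\tilde f_i(z)-z|$ is at least $\omega$ in every case:

- If $t\le\omega$, the image is $\Gamma(s(z)+2)$, and (3) applies.
- If $\omega\le t\le2\omega$, the image lies on $\Gamma[0,i]$, so the displacement is at least $t$.
- If $2\omega\le t<3\omega$ and $s(z)>2$, the image is a multiple of $\Gamma(s(z)-2)$. It shares no vertex with $\Gamma(s(z))$, so it is at least $1/3$ from that point.
- Otherwise the image is $0=\Gamma(0)$, and $|z|\ge t\ge2\omega$.

Finally, obtain $f_i$ by convolving $\tilde f_i$ with a fixed smooth kernel of sufficiently small absolute radius. Parts (a) and (c) hold with $\omega_0=\omega/2$. ∎

#### 4) Balancing an Arbitrary Host

Put $\theta=\Lambda^{-3}/2$.

**Lemma 4.** There are absolute constants $K,R$ such that the following holds when $q$ and $p/k$ exceed an absolute constant. There are a linear map $A:\mathbb R^k\to\mathcal H$ with $\|A\|\le3$ and a fixed procedure that takes $w\in\mathcal H$ and $f:\mathbb R^k\to B(0,1)$. It evaluates $f$ adaptively at fewer than $K$ points and returns $\zeta^f(w)\in B(0,R)$. Moreover:

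(a) if $|f(z)-z|\ge\omega_0$ at every evaluation point, then $\Delta(w+A\zeta^f(w))<\theta$;

(b) on $\mathcal E$, the map $\zeta^{f_M}$ is smooth and $C$-Lipschitz.

*Proof:* Take $K=\lfloor12/\theta^2\rfloor+1$ and $\eta=1/(4K^2)$. Choose $R_1>0$ with $e^{-R_1^2}\le\eta^2/8$, and set $R_{l+1}=10R_l/\omega_0$ and $R=R_K$.

Let the $pq\times k$ matrix of $A$ have independent standard Gaussian entries. In our normalization $\mathsf E\|A\|\le2$, so $\|A\|\le3$ with probability at least $1/3$. Apply (1) on an $\eta/9$-net of the annulus $R_1\le|z|\le2R$. The net has at most $C^k$ points. For large $p/k$ we can therefore fix $A$ with $\|A\|\le3$ and $\Delta(Az)\le2\eta$ on the whole annulus.

Call points *separated* if their pairwise distances are at least $R_1$. For separated $z_1,\dots,z_K\in B(0,R)$ and any $w$,
$$\sum_t\Delta(w+Az_t)^2\le2+\sqrt2\sum_{t\ne t'}\Delta\big(A(z_t-z_{t'})\big)\le3.\tag{4}$$
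Indeed, for each row $i$ and each $\nu$, the numbers $\widehat{(w+Az_t)}_i(\nu)$ are inner products of one unit vector with $K$ unit vectors. Their squared moduli sum to at most the norm of the Gram matrix. That norm is at most $1+\sum_{t\ne t'}|\widehat{(A(z_t-z_{t'}))}_i(\nu)|$. Averaging over $i$ and summing over $\nu$ gives (4).

Let $U_l$ be the set of $w$ for which $B(0,R_l)$ does not contain $l$ separated points $z$ with
$$\Delta(w+Az)\ge\theta\big(1-l/(2K)\big).$$
By (4), $U_K=\mathcal H$. Also $U_1\subset\{\Delta<\theta\}$. It remains to pass from $U_{l+1}$ to $U_l$.

For $w\in U_{l+1}$, put
$$\mathrm{Bad}(w)=\{z\in B(0,R_{l+1}/2):w+Az\notin U_l\}.$$
Suppose $w,w'\in U_{l+1}$, $|w-w'|\le\theta/(6K)$, $z\in\mathrm{Bad}(w)$ and $z'\in\mathrm{Bad}(w')$. We claim that $|z-z'|\le3R_l$. Otherwise, take the $l$ witnesses for $w$ in $B(z,R_l)$ and one witness for $w'$ in $B(z',R_l)$. These are $l+1$ separated points of $B(0,R_{l+1})$. Since $\Delta$ is 3-Lipschitz, they contradict $w\in U_{l+1}$.

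Among the $w$ with $\mathrm{Bad}(w)\ne\emptyset$, take a maximal subset with pairwise distances at least $\theta/(6K)$. Select one bad point for each member. This selection is $(6KR/\theta)$-Lipschitz. Extend it by Kirszbraun's theorem, and smooth it with uniform error at most $R_l$. The resulting map $c_l$ does not depend on $f$, and the claim gives
$$\mathrm{Bad}(w)\subset B(c_l(w),4R_l)\qquad(w\in U_{l+1}).$$

For $l=K-1,\dots,1$, the procedure computes
$$z_l=\tfrac12R_{l+1}\,f\big(2c_l(w)/R_{l+1}\big)$$
and replaces $w$ by $w+Az_l$. It returns $\sum_lz_l$.

Under the hypothesis of (a), $|z_l-c_l(w)|\ge5R_l$. So $z_l$ is not bad, and the new $w$ lies in $U_l$. This proves (a). Part (b) holds because a bounded number of smooth $C$-Lipschitz maps are composed. ∎

#### 5) Constructing the Games

Take $d=mk$ and $\mathcal X=\mathcal H\times\mathcal H^m\times\mathcal H^m$, of dimension $n=2mkq(2m+1)$. Write its points as $X=(v_0,v,w)$. Both $v_j$ and $w_j$ have scale $\ell_j$. The host $v_0$ has a scale $\ell_0$ chosen below, and it is balanced if $\Delta_0(v_0)\le1/C_1$.

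Call $w$ *$f$-good* if the hypothesis of Lemma 4(a) holds for every $w_j/\ell_j$. Call $X$ *$f$-good* if, in addition, $v_0,\dots,v_m$ are balanced.

**Lemma 5.** There are absolute constants $\ell_0,C_2$ such that the following holds whenever $q$ and $m$ exceed an absolute constant.

(a) For every $f:\mathbb R^k\to B(0,1)$ there is a function $\bar D_f(v_m,w)\in\mathcal X$ of norm at most $C_2$. It depends on $f$ only through the evaluations made in Lemma 4 for the hosts $w_j/\ell_j$. Replacing one balanced $v_m$ by another changes it by at most $C_2r_m$.

(b) On $\mathcal E$ there is a $C_2$-regular map $F=\mathrm{id}-D$ of $\mathcal X$ with $|D|\le C_2$. At each $f_M$-good point, $D(X)=\bar D_{f_M}(v_m,w)$, and the $w$-component of $F(X)$ has norm at least 2.

*Proof:* Write a register as $b=(b_1,\dots,b_m)$ with $b_j\in\mathbb R^k$. Define
$$\alpha_j=\min\{2^j\alpha,18C_1\},\qquad \beta_j(w)=\alpha_j\ell_j\,\zeta^f(w_j/\ell_j),$$
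where the absolute constant $\alpha>0$ satisfies $\alpha R\sum_{j\ge1}2^j\ell_j\le1/2$. Then $|\beta|\le1/2$. For $m$ large enough that $2^m\alpha\ge18C_1$, we have $9C_1r_m/\alpha_j\le r_j/2$ for all $j\le m$.

Consider the shears
$$S_1^s(b,w)=(b+s\beta(w),\,w),\qquad S_2^s(b,w)=\big(b,\ (w_j+s\chi(|b|-1)Ab_j/\alpha_j)_j\big),$$
and put $\Theta^s=\Psi^s\circ S_2^s\circ S_1^s$.

Suppose that $w$ is $f$-good and $|b|\le C_1r_m$. After both shears with $s=1$, the register has norm at most 1. Host $j$ equals $w_j+\ell_jA\zeta^f(w_j/\ell_j)+Ab_j/\alpha_j$. It is balanced, because its $\Delta_j$-value is at most $\theta\ell_j+9C_1r_m/\alpha_j\le r_j$. By Lemma 2(a), $(b',w')=\Theta^1(b,w)$ satisfies
$$|b'|\le C_1r_m,\qquad |w_1'|\ge\ell_1(\sqrt2-\tfrac14)/3\ge2.\tag{5}$$

For balanced $v_m$ and $f$-good $w$, take $b=-y_m(v_m)$ and define
$$\bar D_f(v_m,w)=\big(0,\dots,0,\ v_m-\varphi_m(-b',\bar v_m),\ w-w'\big).$$
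Set $\bar D_f=0$ otherwise. For any $f$, the map $\Theta^1$ has displacement at most $C$ and is $C$-Lipschitz in $b$. The $v_m$-component of $\bar D_f$ has norm at most $2C_1r_m$. This proves (a).

Now assume $\mathcal E$ and let $f=f_M$. The map $\beta$ acts blockwise, and $\alpha\le\alpha_j\le18C_1$. Hence both shears are $C$-regular. On triples $(a,v,w)$, define
$$\Phi^s=(\Psi^1)^{-1}\circ\Theta^s\circ\Psi^1,$$
where the outer maps act on the register and $v$, and $\Theta^s$ acts on the register and $w$. For an absolute constant $C_3$, these maps are $C_3$-regular, $|\partial_s\Phi^s|\le C_3$, and $\Phi^0=\mathrm{id}$.

To remove the explicit register, set
$$s(v_0)=\chi\big(8C_1\Delta(v_0/\ell_0)/\theta_1-1\big).$$
Where $\Delta(v_0/\ell_0)<\theta_1/(2C_1)$, define
$$(a',v',w')=\Phi^{s(v_0)}(y_0(v_0),v,w),\qquad F(X)=(\varphi_0(a',\bar v_0),v',w').$$
Elsewhere let $F=\mathrm{id}$. The definitions agree near the boundary, so $F$ is $C^1$. Its displacement is at most $C_3$.

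If $\ell_0>6C_3/\theta_1$, Lemma 1(b) applies to the new first host. With $s$ frozen, the singular values of $F$ then lie in $[1/(C_1^2C_3),C_1^2C_3]$. Varying $s$ changes the derivative by at most $C/\ell_0$. A large absolute $\ell_0\geq 8/\theta_1$ therefore makes $F$ regular.

At a good point, $s=1$ and $|y_0(v_0)|\le1$. By (5) and Lemma 2(b), the map $\Phi^1$ restores the register and $v_1,\dots,v_{m-1}$ exactly. Thus $D=\bar D_f$ there, and (5) completes (b). ∎

None of these constants depends on $q$. We now fix $q$ as an absolute constant, large enough for Lemma 4 and for (1) at all the balance thresholds.

Draw $\xi=(\xi_0,\dots,\xi_m,0)\in\mathcal X$, with the entries of $\xi_j$ independent and uniform on $[0,2\pi\ell_j]$. Put $D^\xi(X)=D(X+\xi)$ on $\mathcal E$, and $D^\xi=0$ off $\mathcal E$. By Hadamard's theorem, $D^\xi$ has a unique fixed point $X^\star$. Lemma 5(b) shows that, on $\mathcal E$,
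$$X+\xi\text{ is }f_M\text{-good}\quad\Longrightarrow\quad|X-X^\star|\ge2/C_2.\tag{6}$$

Identify $\mathcal X$ isometrically with $\mathbb R^n$ by dividing entries by $\sqrt{pq}$. Let $\lambda=C_2\epsilon$ and $\epsilon_0=C_2^{-2}$. For $2n\le N$ and $i\le n$, define
$$u_i=-\frac{\gamma'}2(x^i-x^{n+i})^2,\qquad u_{n+i}=-\frac{\gamma'}2\big(x^{n+i}-\lambda D^\xi_i(x^{1:n}/\lambda)\big)^2.$$
Each remaining player has utility $-\gamma'(x^i)^2/2$.

Since $\lambda|D^\xi|\le1$, all unconstrained best responses to profiles in $\mathcal S$ are feasible. The only NE is therefore $(\lambda X^\star,\lambda X^\star,0)$, which is the zero of the pseudo-gradient.

If $D'$ denotes the derivative of $D^\xi$, the Jacobian for the first $2n$ players is
$$-\gamma'\begin{pmatrix}I&-I\\0&I\end{pmatrix}\begin{pmatrix}I-D'&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-D'&I\end{pmatrix}.$$
The singular values of the full Jacobian thus lie in $[\gamma'/C_4,C_4\gamma']$ for an absolute constant $C_4$. With $\gamma'=C_4\gamma$ and $\kappa_0=C_4^2$, every such game belongs to $\mathcal G_{\gamma,\kappa}$.

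#### 6) Applying Information-Theoretic Inequalities

Choose
$$m=\lceil C_5L\rceil,\qquad k=\Big\lfloor\frac{N}{4mq(2m+1)}\Big\rfloor,\tag{7}$$
with $C_5$ a large absolute constant. For large $N$, we have $N/4\le n\le N/2$ and $k\ge cN/L^2\ge cN^{1/3}$.

Disclose the uplink noises after each iteration. An iteration then involves at most $N$ known points $X\in\mathcal X$. Apart from known terms, it reveals $n$ coordinates of the form $\gamma'\lambda D_i^\xi(X)$ in independent downlink noise. Call this vector of coordinates the *signal*. Put
$$\mu=4C_2^2N(\gamma'\lambda)^2/\sigma^2\in(0,\infty],\qquad T_0=\max\{1,\lceil1/\mu\rceil\}.$$
When $\sigma>0$, any two signals considered below have squared distance at most $\mu\sigma^2$.

Consider an algorithm with $T\le e^{k/400}T_0$. Let $\hat X=x_{T+1}^{1:n}/\lambda$. Treat the output as iteration $T+1$, whose single point is $\hat X$ with an independent copy of $\xi_m$ added to host $v_m$. This moves $\hat X$ by at most $2\pi\ell_m\le1/C_2$.

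**A reference experiment.** Let $P$ be the joint law of the vertices, $\xi$ and the execution. Divide time into blocks of length $T_0$, and put $i_j=(5K+2)j$. For all blocks that occur, $i_j\le M$. Let $Q$ be the law obtained when, throughout block $j$, the value $D^\xi(X)$ is replaced by
$$\bar D_{f_{i_j}}(v_m+\xi_m,w).\tag{8}$$

For $t$ in block $j$, let $\mathcal G_t$ be the event that $\mathcal E$ holds and each point $X$ of iteration $t$ has two properties:

- $X+\xi$ is $f_M$-good;
- $f_{i_j}$ agrees with $f_M$ at all evaluation points of Lemma 4 for its hosts $w$.

On $\mathcal G_t$, the true and reference signals coincide. We claim that
$$Q(\mathcal G_t^c)\le2e^{-k/200}.\tag{9}$$

**Proof of (9).** Let $Q'$ agree with $Q$ before block $j$ and use zero signals within it. Put $i=i_{j-1}+2$. Under $Q'$, the points of iteration $t$, together with $g_1,\dots,g_i$, are independent of the later vertices and of $\xi_0,\dots,\xi_{m-1}$. By (1), each of the first $m$ shifted hosts is unbalanced with probability at most $e^{-cp}$.

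The last host is balanced by fresh noise. The uplink perturbs each entry of $v_m/\ell_m$ with standard deviation
$$\frac{\tau\sqrt{pq}}{\lambda\ell_m}\ge\frac{e^{-L}\Lambda^{m-3}}{C_2\sqrt{12m}},$$
which exceeds any prescribed constant if $C_5$ is large. Hence (1) applies conditionally on the submitted action and $\xi_m$. At time $T+1$, the added uniform shift has the same effect.

For each host in $w$, run the procedure of Lemma 4 with its $h$-th evaluation answered by $f_{i+5h-2}$. The $h$-th evaluation point depends only on $X$ and on vertices with index at most $i+5h-5$. It is therefore independent of $\mathcal R_{i+5h-2}$, and lies in that set with probability at most $8Me^{-k/8}$.

If this never happens and $\mathcal E$ holds, Lemma 3 shows that the run coincides with the runs for $f_{i_j}$ and $f_M$. It also satisfies the hypothesis of Lemma 4(a). Since $p=2mk$, for large $C_5$ and $N$ we obtain
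$$Q'(\mathcal G_t^c)\le(M+2)^2e^{-k/32}+N\big((m+1)e^{-cp}+8mKMe^{-k/8}\big)\le e^{-k/100}.$$

Before time $t$, the laws $Q$ and $Q'$ differ in at most $T_0-1\le1/\mu$ observations. Each multiplies the second moment of their likelihood ratio by at most $e^\mu$. That moment is thus at most $e$, and the Cauchy–Schwarz inequality gives (9).

**Comparison with the true experiment.** If $\mu\ge1$, then $T_0=1$. Couple $P$ and $Q$ until the first failure of some $\mathcal G_t$. By (9), their total variation distance is at most $2e^{-k/400}$.

If $\mu<1$, then $T_0\le2/\mu$, and the chain rule gives
$$\mathrm{KL}(Q\|P)\le\mu\sum_{t\le T}Q(\mathcal G_t^c)\le4e^{-k/400}.$$

In either case, (9) and Pinsker's inequality give $P(\mathcal G_{T+1})>1/2$ for large $N$. On that event, (6) yields $|\hat X-X^\star|\ge1/C_2$, so the output is at least $\epsilon$ from the NE. The algorithm therefore fails with probability greater than $1/2$ on some game. Consequently,
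$$T^\star_{\epsilon,\delta}\ge e^{k/400}\max\Big\{1,\frac{c\,\sigma^2}{N\gamma^2\epsilon^2}\Big\}.$$
Since $k\ge cN^{1/3}$, the factor $c/N$ can be absorbed into the exponential. ∎

### B. Proof of Theorem 2

The claim is trivial if $\sigma=0$. Otherwise use the same games, with $m=\lfloor N^{1/3}\rfloor$ and $k$ given by the second formula in (7). Then $cN^{1/3}\le k\le m$. Consider an algorithm with $T\le e^{k/400}/\mu$.

Fix a balanced host $v^\circ$ at scale $\ell_m$, which exists by (1). Replace (8) by $\bar D_{f_{i_j}}(v^\circ,w)$. The reference execution is now independent of $\xi_m$ as well. So $\xi_m$ balances the last host without help from uplink noise, and (9) holds as before.

On $\mathcal G_t$, Lemma 5(a) shows that the true and reference signals have squared distance at most $\mu\sigma^2r_m^2$. Therefore
$$\mathrm{KL}(Q\|P)\le T\mu\big(r_m^2+2e^{-k/200}\big)\le3e^{-k/400}.$$
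Again $P(\mathcal G_{T+1})>1/2$, so $T^\star_{\epsilon,\delta}\ge e^{k/400}/\mu$. Absorbing the factor $c/N$ proves the theorem. ∎

### C. Proof of Theorem 3

The mean observation at $x$ is $G(x)=\mathsf E\,\tilde\nabla U(x+W)$. It differs from $\tilde\nabla U(x)$ by at most $\kappa\gamma\tau\sqrt N\le\gamma\epsilon/8$. By the Gaussian Poincaré inequality, the total variance of an observation is at most
$$N\sigma^2+N\kappa^2\gamma^2\tau^2\le\gamma^2\epsilon^2\Sigma .$$

(a) Hadamard's theorem gives $\gamma|x-x^\star|\le|\tilde\nabla U(x)|\le\kappa\gamma|x-x^\star|$. Start from $\hat x=0$ and run stages $j=\lceil\log_2(\sqrt N/\epsilon)\rceil,\dots,0$.

At stage $j$, put $s=2^j\epsilon$ and suppose $|\hat x-x^\star|\le2s$. Take an $s/(4\kappa)$-net of $\mathcal S\cap B(\hat x,2s)$ with at most $n_0=(17\kappa)^N$ points. Average $\lceil128n_02^{-j}\Sigma/\delta\rceil$ observations at each point.

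By Chebyshev's inequality, with probability at least $1-\delta2^{-j-1}$ all averages are within $\gamma s/4$ of $\tilde\nabla U$. The point whose average has the smallest norm then satisfies $|\tilde\nabla U|\le3\gamma s/4$. It is at distance less than $s$ from $x^\star$ and becomes the new $\hat x$. Summing costs and failure probabilities over the stages proves (a).

(b) The map $-G$ is $\gamma$-strongly monotone and $\kappa\gamma$-Lipschitz. Let $\tilde x$ solve its variational inequality on $\mathcal S$. Strong monotonicity gives $|\tilde x-x^\star|\le|G(x^\star)|/\gamma\le\epsilon/8$.

Put $1/\eta=\kappa^2+4\Sigma/\delta$ and start at $0$. Each player projects $x_t^i+(\eta/\gamma)\hat y_t^i$ onto $[-1,1]$. Then
$$\mathsf E|x_{t+1}-\tilde x|^2\le(1-\eta)\,\mathsf E|x_t-\tilde x|^2+\eta^2\epsilon^2\Sigma .$$
After the stated number of iterations, the left side is at most $\delta\epsilon^2/2$. Markov's inequality completes the proof. ∎

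## V. Conclusion

A unique equilibrium and a Jacobian with bounded condition number do not make a game tractable over noisy channels. For $\kappa\ge\kappa_0$ and uplink noise equal to a small fixed fraction of the accuracy, the complexity with pooled observations is $e^{\Theta(N)}\sigma^2/(\gamma\epsilon)^2$. Strongly monotone games under the same conditions need only polynomially many iterations.

The constant $\kappa_0$ obtained here is large, and the proof does not cover condition numbers close to 1. With noiseless uplinks, our bounds leave a gap between the exponents $N^{1/3}$ and $N$.
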